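\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\unif}{\mathsf u}
\newcommand{\sK}{\mathsf K}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Optimal Storage Scaling Laws for Learning from Compressed Images}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mentzer and Montanari proposed that training on $n$ images of $L$ bits each gives excess test error of order $n^{-\alpha}+L^{-\beta}$, and hence $s^{-\alpha\beta/(\alpha+\beta)}$ at total storage $s$. They proved this for ridge regression on truncated features.

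We determine the minimax law, up to logarithmic factors, for nonlinear model classes and for every image distribution with a power-law distortion curve. Suppose that accuracy $\delta$ takes about $\delta^{-d}$ bits per image, and that the class has metric entropy $\delta^{-p}$, so that its sample exponent is a known function $\alpha(p)$. If all samples get the same number of bits, the proposed law is the best that any codec and learner can achieve. Without this restriction, the optimal storage exponent is $\alpha(p+d)$. It is attained by assigning compression levels at random according to a power law. It exceeds $\alpha\beta/(\alpha+\beta)$ for the absolute loss exactly when $p<2$, and never for well-specified least squares. The lower bound also covers arbitrary encodings of the whole labeled dataset, such as pruning or distillation, made before the model class is chosen.
\end{abstract}

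\section{Introduction}

\subsection{Background and motivation}

Neural scaling laws \cite{kaplan} predict test error from the number of training examples. When disk space is the scarce resource, the relevant quantity is instead the number of stored bits, and lossy compression lets one exchange the quality of the examples for their number.

Mentzer and Montanari \cite{mm} studied this exchange. On the basis of three vision experiments, they hypothesized that
\begin{align}
\text{excess test error}\;\simeq\; A\,n^{-\alpha}+B\,L^{-\beta}\label{eq:mm}
\end{align}
for $n$ images of $L$ bits each. Under the budget $nL=s$, the best choice of $L$ gives an error of order $s^{-\alpha\beta/(\alpha+\beta)}$. They derived \eqref{eq:mm} for one codec and one learner in a linear model, and asked about its limits of validity. They also observed a small gain, in one experiment, from randomizing the compression level across images.

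This leaves three questions.
\begin{enumerate}
\item Does \eqref{eq:mm} hold for nonlinear models and general images, once the codec and the learner are optimized?
\item Can randomized compression levels change the exponent?
\item What is the best exponent that a method of storing training data can attain?
\end{enumerate}
We answer all three in the minimax sense.

\subsection{Summary of results}

Two numbers govern the answers. The \emph{image exponent} $d$ is such that $\delta^{-d}$ bits per image are needed to preserve the output of a Lipschitz predictor to accuracy $\delta$. The \emph{model exponent} $p$ is such that $\delta^{-p}$ bits specify a member of the model class to accuracy $\delta$. With uncompressed data, the worst-case excess error is $n^{-\alpha(p)}$, for a function $\alpha(\cdot)$ recalled in Eq.~\eqref{eq:alpha}. Up to logarithmic factors, we prove the following.
\begin{enumerate}
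\item If every sample is coded with $L$ bits, the minimax error is $n^{-\alpha(p)}+L^{-\beta}$, where $\beta=1/d$ for the absolute loss and $\beta=2/d$ for the square loss (Theorem \ref{thm:unif}).
\item If only the total number $s$ of bits is constrained, the minimax error is
\begin{align}
n^{-\alpha(p)}+s^{-\alpha(p+d)}\label{eq:law}
\end{align}
(Theorem \ref{thm:main}). Thus stored bits behave like samples for a class whose entropy is the \emph{product} of the model entropy and the image entropy.
\item The law \eqref{eq:law} holds as soon as the encoder lacks any one of three things: access to several samples at once, the labels, or knowledge of the model class. An encoder that has all three can train the model and store it.
\end{enumerate}
The two laws can be far apart. In agnostic learning with $p+d\le2$, one bit per image on average gives the uncompressed rate $n^{-1/2}$, up to logarithms. With equal code lengths, every codec needs about $n^{d/2}$ bits per image to do so.

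The image distribution is fixed throughout, and the lower bounds hold for \emph{each} distribution with exponent $d$. This is the main difficulty, since no coordinates or independence structure are available. We show that incompressibility alone yields a family of randomness extractors that can be implemented by Lipschitz functions (Lemma \ref{lem:ext}), and we build hard tasks from them.

Section \ref{sec:results} states the results and Section \ref{sec:model} specializes them to the multiscale image model of \cite{mm}. Section \ref{sec:disc} discusses their limitations. Proofs are in Appendix \ref{app}.

\subsection{Related Work}

Besides \cite{mm}, scaling laws for quantized training have been derived in linear regression \cite{ztlz}. Raginsky \cite{rag07,rag09} proved achievability results for learning general classes from rate-limited data, when either the labels are compressed or the encoder sees the whole sample and knows the class. Converses are left as future work in \cite{rag09}. Dubois et al.\ \cite{dubois} characterized the bit rate that preserves the Bayes risk of a family of invariant tasks. Our distortion is also a worst case over tasks, but sample size plays no role in their characterization. Zhu and Lafferty \cite{zl} studied the cost of storing the estimator.

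Lower bounds for estimation from separately compressed samples are well developed \cite{shamir,act}. We use the chi-square method of \cite{act} for such encoders. For encoders that see some coordinates of all the samples, sharp or nearly sharp results are known for correlations and covariance matrices \cite{hs,hlps,rya}. The bit complexities there contain a product of two dimensions, which is a linear precursor of our product of entropies. Liberty et al.\ \cite{lmtu} showed that subsampling is space-optimal for answering itemset queries on a worst-case database. The lower bounds in these works use particular distributions, such as Gaussians or distributions on the hypercube.

Combining many coarse samples with a few fine ones is the idea of multilevel Monte Carlo \cite{heinrich,giles}, which has been used to train surrogates of numerical solvers \cite{lmm,lfy}. The closest precedent for our separation is due to Creutzig et al.\ \cite{cdmr}. They compare fixed and variable resolution for integrating one Lipschitz functional, with cost measured by the dimension of the points at which it is evaluated. Our problem is to learn a class from stored bits, which need not represent individual images.

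Our learner combines the multilevel idea with posterior sampling \cite{bm} and with chaining of robust mean estimators \cite{lm,bartl}. Our extractor borrows from locality-sensitive hashing \cite{im}, from Rao's use of the distance to the boundary of a random partition \cite{rao}, and from the leftover hash lemma \cite{ill}. We also use Assouad's method \cite{assouad} and the tensorization of strong data processing inequalities \cite{ag}.

\section{Main Results}\label{sec:results}

\subsection{Set up}

\paragraph{Images.} An image $x$ is drawn from a probability measure $\mu$ on a complete separable metric space $(\cX,\rho)$. The metric is arbitrary, and may be a perceptual one. Let $\Lip$ be the set of $1$-Lipschitz functions $\cX\to[-1,1]$. An \emph{$L$-bit codec} is a random measurable map $\Phi:\cX\to\cX$, independent of $x$, each realization of which takes at most $2^L$ values. Its randomness is a seed shared with the decoder. Define
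\begin{align*}
D_q(L)=\inf_{\Phi}\,\sup_{f\in\Lip}\big(\E|f(x)-f(\Phi(x))|^q\big)^{1/q},\qquad q\in\{1,2\}.
\end{align*}
Our only assumption on $\mu$ is that these two curves follow the same power law.

\begin{assumption}\label{ass}
There are $d,C_0>0$ such that, for all large $L$,
\begin{align*}
L^{-1/d}(\log L)^{-C_0}\le D_1(L)\le D_2(L)\le L^{-1/d}(\log L)^{C_0}.
\end{align*}
\end{assumption}

\paragraph{Models and tasks.} Fix $p>0$, and let $m\ge1$ be a parameter measuring model size. A \emph{model class} is a set $\cF\subseteq\Lip$ that contains, for each $u\in(0,1]$, a $u$-net in $L^2(\mu)$ with at most $\exp(mu^{-p})$ elements. The training data are $n$ independent pairs $(x_i,y_i)\in\cX\times[-1,1]$ from a law $P$ with first marginal $\mu$. For a loss $\ell$, write $R(h)=\E\,\ell(y,h(x))$. We assume that $R$ has a minimizer $h_*$ in $\cF$, and set $\cE(h)=R(h)-R(h_*)$. Test images are therefore uncompressed. We consider two settings.
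\begin{itemize}
\item[(L)] The loss is $\ell(y,u)=|y-u|$ and, for a fixed $\theta\in[0,1]$, the law $P$ satisfies the Bernstein condition
\begin{align}
\E\big[\ell(y,h(x))-\ell(y,h_*(x))\big]^2\le4\,\cE(h)^\theta\qquad\text{for all }h\in\cF.\label{eq:bern}
\end{align}
For $\theta=0$ this always holds, and we obtain agnostic learning.
\item[(Q)] The loss is $\ell(y,u)=(y-u)^2$, and $\E[y|x]=h_*(x)$.
\end{itemize}
The upper bounds in (L) hold for every loss that is $1$-Lipschitz in each argument, including the hinge and logistic losses. The usual sample exponent, and the bits exponent, are
\begin{align}
\text{(L):}\quad\frac1{\alpha(p)}=\max\Big\{2-\theta+\frac{\theta p}2,\;p\Big\},\quad\beta=\frac1d;
\qquad\quad
\text{(Q):}\quad\frac1{\alpha(p)}=1+\frac p2,\quad\beta=\frac2d.\label{eq:alpha}
\end{align}

\paragraph{Encoders.} An encoder turns the data into a stored message. A learner turns the message into a predictor $\hat h$, which need not lie in $\cF$. Both know $\mu$ and the parameters above, and they share a random seed. For each of the following three types of encoder, the minimax error is
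\begin{align*}
\sup_{\cF}\;\inf_{\text{encoder, learner}}\;\sup_P\;\E\,\cE(\hat h).
\end{align*}
\begin{itemize}
\item \emph{Uniform}, $\Err_{\rm unif}(n,L)$. Each pair $(x_i,y_i)$ is mapped on its own to $L$ bits. The map may depend on $i$.
\item \emph{Separate}, $\Err_{\rm sep}(n,s)$. Each pair is mapped on its own to a word of a prefix code, which may depend on $i$ and may consist of the empty word alone. The expected total length is at most $s$ under every admissible $P$.
\item \emph{Label-blind}, $\Err_{\rm blind}(n,s)$. The images are mapped jointly to $s$ bits. The learner receives all the labels for free.
\end{itemize}
In the fourth type the data are stored first and the model class is chosen later.
\begin{itemize}
\item \emph{Archival}, $\Err_{\rm arch}(n,s)$. The whole labeled dataset is mapped to $s$ bits in an arbitrary way. The minimax error is $\inf_{\text{encoder}}\sup_\cF\inf_{\text{learner}}\sup_P\E\,\cE(\hat h)$.
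\end{itemize}
No encoder or learner is subject to computational limits.

\subsection{Scaling curves}

We write $a\lessapprox b$ if $a\le Cb\,(\log z)^C$, where $z=2+n+L$ or $z=2+n+s$ as appropriate. The constant $C$ depends only on $(\cX,\rho,\mu)$, $p$ and $\theta$. We write $a\approx b$ if $a\lessapprox b\lessapprox a$. Assumption \ref{ass} is in force in this section, and all statements apply to both (L) and (Q).

\begin{theorem}\label{thm:unif}
For all $n\ge m$ and $L\ge1$,
\begin{align*}
\Err_{\rm unif}(n,L)\approx\Big(\frac mn\Big)^{\alpha(p)}+L^{-\beta}.
\end{align*}
\end{theorem}

In particular, dithering, sketching and label-dependent coding cannot remove the floor $L^{-\beta}$ with polynomially many samples. The next theorem is our main result.

\begin{theorem}\label{thm:main}
For all $n,s\ge m$,
\begin{align*}
\Err_{\rm sep}(n,s)\approx\Err_{\rm blind}(n,s)\approx\Err_{\rm arch}(n,s)\approx\Big(\frac mn\Big)^{\alpha(p)}+\Big(\frac ms\Big)^{\alpha(p+d)}.
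\end{align*}
The upper bound is attained by one encoder that is separate, label-blind and archival.
\end{theorem}

Some restriction on the encoder is necessary, as in \cite{rag09}. An encoder that sees the whole labeled sample and knows $\cF$ can train a predictor and store its index in a net. For error $\eps$ this takes $O(m\eps^{-p})$ bits in (L) and $O(m\eps^{-p/2})$ bits in (Q), regardless of $d$.

The following identity explains the exponent $\alpha(p+d)$. For $\eps\in(0,1]$, let $I_\eps=[\eps,\eps^{\theta/2}]$ in (L) and $I_\eps=\{\sqrt\eps\}$ in (Q). Then
\begin{align}
\eps^{-1/\alpha(p)}=\max_{\delta\in I_\eps}\;\Big(\frac\delta\eps\Big)^2\delta^{-p}.\label{eq:var}
\end{align}
Learning the components of amplitude $\delta$ takes $(\delta/\eps)^2\,m\delta^{-p}$ samples. These samples must be stored at resolution $\delta$, at a price of $\delta^{-d}$ bits each. Multiplying inside the maximum replaces $p$ by $p+d$. A uniform encoder instead pays the largest price for the largest number of samples.

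\subsection{Optimizing $n$ and $L$}

\begin{corollary}\label{cor}
Let $m=1$ and $\alpha=\alpha(p)$. Then $\min_{nL\le s}\Err_{\rm unif}(n,L)\approx s^{-\nu_{\rm unif}}$, where $\nu_{\rm unif}=\alpha\beta/(\alpha+\beta)$. For $s\le n\le s^{O(1)}$, the three errors in Theorem \ref{thm:main} are $\approx s^{-\nu_*}$, where $\nu_*=\alpha(p+d)$. We have $\nu_*>\nu_{\rm unif}$ in setting {\rm(L)} with $p<2$, and $\nu_*=\nu_{\rm unif}$ in all other cases.
\end{corollary}

This follows by balancing the two terms in Theorem \ref{thm:unif} and substituting \eqref{eq:alpha}. Table \ref{tab} lists the values. For the strict inequality, note that $2-\theta+\theta p/2-p=(2-p)(1-\theta/2)$.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Setting & $1/\alpha$ & $1/\nu_{\rm unif}$ & $1/\nu_*$\\
\midrule
(L), $p<2$ & $2-\theta+\theta p/2$ & $1/\alpha+d$ & $\max\{1/\alpha+\theta d/2,\;p+d\}$\\
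(L), $p\ge2$ & $p$ & $p+d$ & $p+d$\\
(Q) & $1+p/2$ & $1+(p+d)/2$ & $1+(p+d)/2$\\
\bottomrule
\end{tabular}
\caption{Sample and storage exponents. Error $\eps$ takes about $\eps^{-1/\nu}$ bits.}\label{tab}
\end{table}

In (L), therefore, unequal levels always improve the exponent when $\alpha>1/2$, and never when $\alpha<1/2$.

\subsection{Randomized compression levels}

The upper bounds in both theorems come from the following statement.

\begin{proposition}\label{prop:up}
For each $\eps\in(0,1/2)$ there is an encoder with the following properties. It does not depend on $\cF$, and it codes each image and each label on its own, with lengths fixed in advance. Up to factors $C\log^C(1/\eps)$, it uses at most
\begin{align*}
m\eps^{-1/\alpha(p)}\ \text{samples},\qquad\eps^{-1/\beta}\ \text{bits for any one sample},\qquad m\eps^{-1/\alpha(p+d)}\ \text{bits in total}.
\end{align*}
For every model class there is a learner with $\hat h\in\cF$ and $\E\,\cE(\hat h)\le C\eps$ for all admissible $P$.
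\end{proposition}

In (L) with $p<2$, the encoder takes its $n$ samples in random order and gives the $i$-th about
\begin{align}
\min\big\{\eps^{-\theta d/2}(n/i)^{d/(2-p)},\;\eps^{-d}\big\}\label{eq:zipf}
\end{align}
bits. The randomized scheme of \cite{mm} also assigns levels by a random rank, but it spaces them evenly and trains on the resulting images in the usual way. Our learner compares the loss on fine and coarse versions of the same image, and uses the differences to cancel the bias caused by compression.

\subsection{Lower bounds}

The hard tasks have an amplitude $\delta$ and a label bias $\eta$. Call a pair $(\eta,\delta)\in(0,1]^2$ \emph{feasible} if $\delta\in I_{\eta\delta}$. This means $\delta^2\le(\eta\delta)^\theta$ in (L), and $\eta=\delta$ in (Q).

\begin{proposition}\label{prop:low}
There is a constant $C_2$ such that the following holds for all large integers $N$, with $\Lambda=(\log N)^{C_2}$. Let $(\eta,\delta)$ be feasible, with $\delta\le1/\Lambda$ and $\max\{n,m\delta^{-p},\delta^{-d}\}\le N$. The minimax error is at least $\eta\delta/\Lambda$:
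\begin{itemize}
\item[$(a)$] for all four types of encoder, if $\eta^2n\le m\delta^{-p}/\Lambda$;
\item[$(b)$] for separate, label-blind and archival encoders, if $\eta^2s\le m\delta^{-p-d}/\Lambda$;
\item[$(c)$] for uniform encoders, if $L\le\delta^{-d}/\Lambda$.
\end{itemize}
\end{proposition}

The proof makes the label depend on the image through a short hash, whose key the encoder does not know. The next lemma supplies the hash. It has only $O(\log N)$ bits, yet predicting it takes nearly $H$ bits of information about the image. We write $\unif$ for the uniform law on a finite set, and measure information in nats.

\begin{lemma}\label{lem:ext}
There is a constant $C_1$ such that the following holds for all large integers $N$. Let $H$ be an integer with $200\log N\le H\le N$, let $0<\delta\le H^{-1/d}(\log N)^{-C_1}$, and let $T$ be a set with $|T|\le N^5$. There are measurable maps $a_k:\cX\to[0,\delta]$ and $\psi_k:\cX\to T$, indexed by keys $k\in[N^{21}]$, such that:
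\begin{itemize}
\item[$(i)$] For every $k$ and every $\gamma:T\to[-1,1]$, the function $a_k\cdot(\gamma\circ\psi_k)$ is in $\Lip$.
\item[$(ii)$] The average of $\mu(a_k=\delta)$ over $k$ is at least $b_0:=(\log N)^{-C_1}$.
\item[$(iii)$] Let $\Gamma_k$ be the channel that maps $x$ to $\psi_k(x)$ with probability $a_k(x)/\delta$, and to a uniform element of $T$ otherwise. Let $(x,W)$ be any pair with $x\sim\mu$, let $k$ be uniform and independent of this pair, and draw $t\sim\Gamma_k(x,\cdot)$. Then
\begin{align*}
\sK(W):=\E\,\KL(P_{t|W,k}\,\|\,\unif)\le N^{-4}+\frac{240\log N}H\,I(x;W).
\end{align*}
If $W$ takes at most $2^{H/16}$ values, then $\sK(W)\le2N^{-4}$.
\end{itemize}
\end{lemma}

\section{A stylized model}\label{sec:model}

In the multiscale model of \cite{mm}, an image is a sequence of independent blocks of wavelet coefficients, with geometrically growing dimensions and geometrically decaying variances. When the coefficients are listed in order, the $j$-th has variance $\lambda_j\asymp j^{-\kappa}$. Finite energy means $\kappa>1$.

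\begin{proposition}\label{prop:gauss}
Let $\cX=\ell^2$, and let the coordinates of $x$ be independent $\mathsf N(0,\lambda_j)$, with $\lambda_j\asymp j^{-\kappa}$ and $\kappa>1$. Then Assumption \ref{ass} holds with $d=2/\kappa$.
\end{proposition}

For nonlinear least squares on these images we obtain $\beta=\kappa$ and $\nu_*=\nu_{\rm unif}=2/(2+p+2/\kappa)$.

For agnostic learning, observe that $d<2$ for every $\kappa>1$. Whenever $p\le2-2/\kappa$, we get
\begin{align*}
\nu_*=\frac12,\qquad\nu_{\rm unif}=\frac\kappa{2\kappa+2}.
\end{align*}
The simulation in \cite{mm} has $\kappa=\log_2 2.1$. At this value $\nu_{\rm unif}$ is about $0.26$, so unequal compression levels nearly double the storage exponent.

\section{Discussion}\label{sec:disc}

Our results hold for each image distribution satisfying Assumption \ref{ass}, but they are worst-case over tasks and over model classes of a given entropy. A particular class may ignore fine detail and need fewer bits. For the same reason, Theorem \ref{thm:unif} complements the theorem of \cite{mm}, which concerns a specific estimator and linear targets, and does not contain it. We have not optimized the logarithmic factors.

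The learner in Proposition \ref{prop:up} searches over nets and samples from conditional laws of $\mu$, and we make no claim about its running time. In (L), the sampling step is unnecessary if the nets are taken in the supremum norm, since the decoded images can then be used directly.

We report no experiments. Two of the three sample exponents fitted in \cite{mm} are below $1/2$, where our worst-case law allows no gain in exponent from randomization. The theory suggests looking for large gains with simple classes, such as a small head on a pretrained network, using the profile \eqref{eq:zipf} together with bias correction.

\appendix

\section{Omitted proofs}\label{app}

Below, $\|\cdot\|$ is the $L^2$ norm, $\Ent$ is Shannon entropy, and $C$ is a constant whose value may vary. We use $\KL\le\chi^2$, and Pinsker's inequality in the form $(\E_Q\phi-\E_{Q'}\phi)^2\le2\,\KL(Q\|Q')$ for $|\phi|\le1$. In particular, the divergence of a sign with mean $z$ from a fair sign lies between $z^2/2$ and $z^2$. By convexity, further conditioning can only increase an expected divergence from a fixed law.

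\subsection{From incompressibility to small balls}

For a probability measure $\pi$ on $\Lip$ and an integer $H$, define
\begin{align*}
\rho_\pi(x,x')=\int|f(x)-f(x')|\,\pi({\rm d}f),\qquad
r(x)=\min\big\{r\ge0:\ \mu\{x':\rho_\pi(x,x')\le r\}\ge2^{-H/2}\big\}.
\end{align*}
The pseudometric $\rho_\pi$ is at most $\min(\rho,2)$. By the triangle inequality, $r$ is $1$-Lipschitz for $\rho_\pi$, and hence for $\rho$.

\begin{lemma}\label{lem:ball}
For all large $H$ there is a $\pi$ such that $\mu\{r\ge D_1(H)/4\}\ge(\log H)^{-C}$.
\end{lemma}

\begin{proof}
Put $D=D_1(H)$. Since $\cX$ is separable, $\Lip$ is compact and metrizable under pointwise convergence. Consider the payoff $\E\rho_\pi(x,\Phi(x))$, where $\Phi$ ranges over finite mixtures of deterministic $H$-bit codecs. It is affine in each argument. By dominated convergence it is continuous in $\pi$, which ranges over a weakly compact convex set. Under these conditions the minimax theorem \cite{fan} gives $\max_\pi\inf_\Phi=\inf_\Phi\max_\pi$, and the right side is at least $D$. Fix a maximizing $\pi$. Taking $\Phi$ to be a nearest-point map, we get
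\begin{align}
\E\rho_\pi(x,S)\ge D\qquad\text{for every }S\subseteq\cX\text{ with }|S|\le2^H.\label{eq:quant}
\end{align}

Let $S$ consist of $2^H$ independent draws from $\mu$. It misses the closed ball of radius $r(x)$ about $x$ with probability at most $\exp(-2^{H/2})$. Hence \eqref{eq:quant} gives $D\le\E r+2\exp(-2^{H/2})$. By Assumption \ref{ass}, $\E r\ge D/2$ for large $H$.

Next put $D'=D_2(\lfloor H/4\rfloor)$, and take a codec with $\lfloor H/4\rfloor$ bits and distortion at most $2D'$. By Jensen's inequality, the range $S$ of one of its realizations satisfies $|S|\le2^{H/4}$ and $\E\rho_\pi(x,S)^2\le4D'^2$. For $z\in S$, the open ball of radius $r(z)$ about $z$ has mass at most $2^{-H/2}$. The union of these balls has mass at most $2^{-H/4}$. If $x$ is outside this union and $z\in S$ is nearest to $x$, then
\begin{align*}
r(x)\le r(z)+\rho_\pi(x,z)\le2\rho_\pi(x,S).
\end{align*}
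Since $r\le2$ everywhere, $\E r^2\le16D'^2+4\cdot2^{-H/4}$.

Finally, Cauchy--Schwarz gives $D/2\le\E r\le D/4+(\mu\{r\ge D/4\}\,\E r^2)^{1/2}$. Thus $\mu\{r\ge D/4\}\ge D^2/(16\,\E r^2)$, and Assumption \ref{ass} completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:ext}}

Take $\pi$ and $r$ from Lemma \ref{lem:ball}. Put $D=D_1(H)$, $b_1=\mu\{r\ge D/4\}$ and $\zeta=N^{-10}$. Choose $C_1$ large enough that $\delta\le D/(640\log N)$ and $b_1\ge4b_0$.

\paragraph{One random key.} Let $J=\lfloor1/(2\delta)\rfloor\ge1/(4\delta)$. Draw independently $f_1,\dots,f_J\sim\pi$ and $\tau_1,\dots,\tau_J$ uniform on $[-1,1]$. The \emph{cell} of $x$ is the vector $(\mathbf 1\{f_i(x)>\tau_i\})_{i\le J}$. Assign to each cell an independent uniform element of $T$, and let $\psi(x)$ be the element assigned to the cell of $x$. Put
\begin{align*}
a(x)=\min\Big\{\delta,\ \min_{i\le J}|f_i(x)-\tau_i|,\ \big(r(x)-D/8\big)_+\Big\}.
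\end{align*}

The function $a$ is $1$-Lipschitz, so $a\cdot(\gamma\circ\psi)$ is $1$-Lipschitz within each cell. If $x,x'$ are in different cells, some $\tau_i$ lies between $f_i(x)$ and $f_i(x')$. Then $a(x)+a(x')\le|f_i(x)-f_i(x')|\le\rho(x,x')$. This proves $(i)$ for every realization.

If $r(x)\ge D/4$, then $a(x)=\delta$ with probability at least $1-J\delta\ge1/2$. Hence $\E\,\mu(a=\delta)\ge b_1/2$.

Let $\Gamma$ be the channel defined by $(a,\psi)$. Its collision probability is
\begin{align*}
c(x,x')=\sum_{t\in T}\Gamma(x,t)\Gamma(x',t)=\frac1{|T|}+\frac{a(x)a(x')}{\delta^2}\Big(\mathbf 1\{\psi(x)=\psi(x')\}-\frac1{|T|}\Big).
\end{align*}
The set $\mathcal N=\{(x,x'):r(x)>D/8,\ \rho_\pi(x,x')\le D/8\}$ has $\mu\otimes\mu$-measure at most $2^{-H/2}$, by the definition of $r$. We claim that
\begin{align}
\E\,c(x,x')\le|T|^{-1}+\zeta\qquad\text{for }(x,x')\notin\mathcal N.\label{eq:coll}
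\end{align}
If $r(x)\le D/8$, this holds because $a(x)=0$. Otherwise $\rho_\pi(x,x')>D/8$, and the two points share a cell with probability
\begin{align*}
\big(1-\rho_\pi(x,x')/2\big)^J\le e^{-D/(64\delta)}\le\zeta.
\end{align*}
Given any $(f_i,\tau_i)_{i\le J}$ for which the cells differ, the second term of $c$ has mean zero. This proves \eqref{eq:coll}.

\paragraph{A short list of keys.} Draw $N^{21}$ independent keys, and let $\bar c$ be the average of their collision probabilities. Let $\mathcal B=\{(x,x'):\bar c(x,x')>|T|^{-1}+2\zeta\}$. By Hoeffding's inequality, a pair outside $\mathcal N$ belongs to $\mathcal B$ with probability at most $e^{-2N}\le2^{-H/2}$. By Markov's inequality, with probability at least $3/4$,
\begin{align}
(\mu\otimes\mu)(\mathcal B)\le8\cdot2^{-H/2}.\label{eq:bad}
\end{align}
Hoeffding's inequality also shows that the average of $\mu(a_k=\delta)$ is at least $b_1/4$ with probability at least $3/4$. Fix keys with both properties. Then $(ii)$ holds.

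\paragraph{Extraction.} If a law $Q$ has density at most $2\cdot2^{H/8}$ with respect to $\mu$, then by \eqref{eq:bad}
\begin{align}
\E_k\KL(Q\Gamma_k\|\unif)\le|T|\iint\bar c\;{\rm d}Q\,{\rm d}Q-1\le|T|\big(2\zeta+32\cdot2^{-H/4}\big)\le N^{-4}.\label{eq:dense}
\end{align}
We may assume $I(x;W)<\infty$. Let $q_W$ be the density of $P_{x|W}$ with respect to $\mu$, and put $\omega(W)=\P(q_W(x)>2^{H/8}\,|\,W)$.

If $\omega\le1/2$, then $P_{x|W}$ is a mixture of a law satisfying \eqref{eq:dense}, with weight $1-\omega$, and another law. Every divergence from $\unif$ is at most $\log|T|$, so convexity gives
\begin{align*}
\E_k\KL(P_{x|W}\Gamma_k\|\unif)\le N^{-4}+2\omega\log|T|.
\end{align*}
This bound is trivial if $\omega>1/2$. Therefore $\sK(W)\le N^{-4}+10\log N\cdot\E\omega$.

Put $\lambda=(H/8)\log2\ge2$. The function $q\log q-q+1$ is nonnegative, and it is at least $q\lambda/2$ when $q>e^\lambda$. Hence
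\begin{align*}
I(x;W)=\E\int(q_W\log q_W-q_W+1)\,{\rm d}\mu\ge\frac\lambda2\,\E\omega.
\end{align*}
Since $160/\log2<240$, this gives the first bound in $(iii)$. If $W$ takes at most $2^{H/16}$ values, then $q_w\le1/\P(W=w)$ gives $\E\omega\le2^{H/16}2^{-H/8}\le N^{-8}$. This gives the second bound.\qed

\subsection{Proof of Proposition \ref{prop:low}}

\paragraph{The tasks.} Put
\begin{align*}
H=\big\lfloor\big(\delta(\log N)^{C_1}\big)^{-d}\big\rfloor,\quad V=\lfloor m(2\delta)^{-p}\rfloor,\quad T'=[V]\times[N^3],\quad T=T'\times\{\pm1\}.
\end{align*}
Then $H,V\le N$ and $|T|\le N^5$. Since $\delta\le1/\Lambda$, both $H$ and $V$ exceed any prescribed power of $\log N$ once $C_2$ is large. Thus Lemma \ref{lem:ext} applies.

For a key $k$, a mask $g\in\{\pm1\}^{T'}$ and $\sigma\in\{\pm1\}^V$, define
\begin{align*}
\gamma(v,j,e)=e\,\sigma_v\,g(v,j),\qquad h_{k,g,\sigma}=a_k\cdot(\gamma\circ\psi_k)\in\Lip.
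\end{align*}
We take $k$ and $\sigma$ independent and uniform. The mask and the class depend on the type of encoder.
\begin{itemize}
\item For archival encoders, $g$ is independent and uniform, and the class is $\{h_{k,g,\sigma'}:\sigma'\in\{\pm1\}^V\}$.
\item For the other three types, $g\equiv1$, and the class is the fixed set $\{h_{k',1,\sigma'}:k'\in[N^{21}],\ \sigma'\in\{\pm1\}^V\}$.
\end{itemize}
In both cases the encoder does not depend on $(k,g,\sigma)$. Each class has diameter at most $2\delta$ and at most $N^{21}2^V\le\exp(m(2\delta)^{-p})$ elements, so it is a model class.

Write $h_*=h_{k,g,\sigma}$. To generate a sample, draw $x\sim\mu$, then $t\sim\Gamma_k(x,\cdot)$, then a sign $w$ with mean $\eta\gamma(t)$. Since $\gamma$ has mean zero under $\unif$, we have $\E[w|x]=\eta h_*(x)/\delta$.

In (Q), set $y=w$. Then $\E[y|x]=h_*(x)$ and $\cE(h)=\|h-h_*\|^2$.

In (L), set $y=\delta w$ with probability $1/(1+\eta)$, and otherwise draw $y$ uniformly from $[-\delta,\delta]$. For $|u|\le\delta$,
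\begin{align*}
(1+\eta)\,\E\big[|y-u|\,\big|\,x\big]=\delta-\frac{\eta\,u\,h_*(x)}\delta+\eta\,\frac{\delta^2+u^2}{2\delta}.
\end{align*}
So $\cE(h)=\eta\|h-h_*\|^2/(2\delta(1+\eta))$ whenever $|h|\le\delta$. For such $h$, the left side of \eqref{eq:bern} is at most
\begin{align*}
\|h-h_*\|^2\le(4\delta^2)^{1-\theta}\Big(\frac{4\delta}\eta\,\cE(h)\Big)^\theta=\frac{4\delta^2}{(\eta\delta)^\theta}\,\cE(h)^\theta\le4\,\cE(h)^\theta.
\end{align*}
The task is therefore admissible. Clipping $\hat h$ to $[-\delta,\delta]$ cannot increase its risk in (L), so we assume this has been done. In both settings,
\begin{align}
\cE(\hat h)\ge\frac\eta{4\delta}\,\|\hat h-h_*\|^2.\label{eq:curv}
\end{align}

We add the randomness that turns $w_i$ into $y_i$ to the shared seed. The message $M$ is then a function of $(x_i,w_i)_{i\le n}$ and the seed. All information quantities below are conditional on the seed, which we omit from the notation.

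\paragraph{Reduction to an information bound.} Let $Z$ consist of $(k,g)$ and everything the learner receives. Write $h_*=\sum_v\sigma_v\varphi_v$, where $\varphi_v$ depends only on $(k,g)$ and is supported on the set $A_v$ on which $\psi_k$ has first coordinate $v$. Put
\begin{align*}
b_v=\min\big\{1/V,\ \mu(A_v\cap\{a_k=\delta\})\big\},\qquad v\in[V],
\end{align*}
so that $\|\varphi_v\|^2\ge\delta^2b_v$.

The second entry in this minimum is at most the probability, given $k$, that $t$ has first coordinate $v$. Truncation at $1/V$ therefore removes a total mass of at most the total variation distance between $P_{t|k}$ and $\unif$. By Lemma \ref{lem:ext}$(iii)$ with $W$ constant, this distance has mean at most $N^{-2}$. Hence $\E\sum_vb_v\ge b_0-N^{-2}$.

Let $\hat\sigma_v$ be $\langle\hat h,\varphi_v\rangle/\|\varphi_v\|^2$ clipped to $[-1,1]$, or zero if $\|\varphi_v\|=0$. The $\varphi_v$ have disjoint supports, so
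\begin{align}
\|\hat h-h_*\|^2\ge\delta^2\mathcal L,\qquad\mathcal L:=\sum_{v=1}^Vb_v(\hat\sigma_v-\sigma_v)^2\in[0,4].\label{eq:bessel}
\end{align}
Both $b_v$ and $\hat\sigma_v$ are functions of $Z$. By Pinsker's inequality and the independence of the $\sigma_v$,
\begin{align}
\E\mathcal L\ge\E\sum_vb_v\big(1-\E[\sigma_v|Z]^2\big)\ge b_0-N^{-2}-\frac2V\,I(\sigma;Z).\label{eq:assouad}
\end{align}
We will show that $I(\sigma;Z)\le b_0V/8$. For archival encoders in case $(b)$, we show this under a modified law, which has the same marginal for $(k,\sigma)$ and is within total variation $2/N$ of the true law. In all cases it follows that $\E\mathcal L\ge3b_0/4-9/N\ge b_0/2$. Then \eqref{eq:curv} and \eqref{eq:bessel} give $\E\,\cE(\hat h)\ge\eta\delta b_0/8\ge\eta\delta/\Lambda$. Since this is an average over admissible tasks, the proposition follows.

\paragraph{Uncompressed data.} Given $(k,g,\sigma)$ and the images, the $w_i$ are independent, with means at most $\eta$ in absolute value. Also $\sigma$ is independent of $(k,g)$ and the images. So $I(\sigma;Z)\le n\eta^2$, even if the learner sees all the pairs $(x_i,w_i)$. In case $(a)$ this is at most $CV/\Lambda\le b_0V/8$.

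\paragraph{Uniform and separate encoders.} Here $M=(M_1,\dots,M_n)$, with independent components given $(k,\sigma)$. Let $P^0$ be the law under which $w_i$ is replaced by an independent fair sign. Under $P^0$, the triple $(x_i,w_i,M_i)$ is independent of $(k,\sigma)$. Given $(k,\sigma)$, the true law of $(x_i,t_i,w_i)$ has density $1+\eta w_i\gamma(t_i)$ with respect to $P^0$. Therefore
\begin{align}
I(\sigma;Z)&\le\sum_i\E\,\chi^2\big(P_{M_i|k,\sigma}\,\|\,P^0_{M_i}\big)=\eta^2\sum_i\E^0\Big[\E^0[w_i\gamma(t_i)\,|\,M_i,k,\sigma]^2\Big]\nonumber\\
&\le\eta^2\sum_i\E^0\Big[\E^0[\gamma(t_i)\,|\,M_i,w_i,k,\sigma]^2\Big]\le2\eta^2\sum_i\sK(W_i),\label{eq:sep}
\end{align}
where $W_i=(M_i,w_i)$ and $\sK(W_i)$ refers to the pair $(x_i,W_i)$ under $P^0$. The last step is Pinsker's inequality.

In case $(c)$, $W_i$ takes at most $2^{L+1}\le2^{H/16}$ values. Lemma \ref{lem:ext} gives $I(\sigma;Z)\le4nN^{-4}\le b_0V/8$.

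For a separate encoder, $I(x_i;W_i)=I(x_i;M_i|w_i)\le\Ent(M_i)$ under $P^0$. By Kraft's inequality this is at most the expected length of $M_i$. The law of $(x_i,w_i)$ under $P^0$ is the average of its true laws under $\sigma$ and $-\sigma$. Hence the expected total length under $P^0$ is also at most $s$. Lemma \ref{lem:ext} and \eqref{eq:sep} give
\begin{align}
I(\sigma;Z)\le C\log N\,\Big(1+\frac{\eta^2s}H\Big).\label{eq:key}
\end{align}
In case $(b)$ we have $\eta^2s/H\le CV(\log N)^{C_1d}/\Lambda$. So the right side of \eqref{eq:key} is at most $b_0V/8$ when $C_2$ is large. It remains to prove \eqref{eq:key} for the other two types.

\paragraph{Label-blind encoders.} Now $Z=(k,M,w_{1:n})$, and $M$ is a function of $x_{1:n}$. Put $W_i=(M,x_{<i})$. Then $\sum_iI(x_i;W_i)=I(x_{1:n};M)\le s$. Given $(W_i,k,\sigma)$, the signs $w_{<i}$ are independent of $w_i$. As $\sigma$ is independent of $(k,M)$, the chain rule gives
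\begin{align*}
I(\sigma;Z)&\le\E\,\KL(P_{w_{1:n}|M,k,\sigma}\|\unif)\le\sum_i\E\,\KL(P_{w_i|W_i,k,\sigma}\|\unif)\\
&\le\eta^2\sum_i\E\Big[\E[\gamma(t_i)\,|\,W_i,k,\sigma]^2\Big]\le2\eta^2\sum_i\sK(W_i).
\end{align*}
Lemma \ref{lem:ext} yields \eqref{eq:key}.

\paragraph{Archival encoders.} Now $Z=(k,g,M)$, and $M$ is any $s$-bit function of $(x_{1:n},w_{1:n})$. Put $\xi(v,j)=\sigma_vg(v,j)$. This vector is uniform and independent of $(k,\sigma)$, and the data depend on $(g,\sigma)$ only through $\xi$. Write $t_i=(v_i,j_i,e_i)$, and call $(v_i,j_i)\in T'$ the \emph{site} of sample $i$.

We define a modified law in which the data are drawn first and $\xi$ afterwards. Let $\nu_n$ be the uniform law on the vectors in $\{0,\pm1\}^{T'}$ with exactly $n$ nonzero entries.
\begin{enumerate}
\item Draw $(k,\sigma,x_{1:n},t_{1:n})$ as before, and draw $w_{1:n}$ as independent fair signs.
\item If the sites are distinct, set $U(v_i,j_i)=e_iw_i$ and $U=0$ elsewhere. Otherwise draw $U\sim\nu_n$ independently.
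\item Draw the entries of $\xi$ as independent signs with mean vector $\eta U$. Set $g(v,j)=\sigma_v\xi(v,j)$.
\end{enumerate}
Condition on $(k,\sigma,x_{1:n},t_{1:n})$ with distinct sites. Under both laws, $(w_{1:n},\xi)$ then has density $\prod_i(1+\eta w_ie_i\xi(v_i,j_i))$ with respect to the uniform law. So the total variation distance between the two laws is at most the probability of a repeated site. For uniform $t_{1:n}$ this probability is at most $n^2/N^3\le1/N$. By Lemma \ref{lem:ext} with $W$ constant, the law of $t_{1:n}$ is within $(nN^{-4}/2)^{1/2}\le1/N$ of uniform. The distance is thus at most $2/N$.

From now on we work under the modified law. There $\sigma$ is independent of $(k,M,\xi)$, so
\begin{align}
I(\sigma;Z)=\Ent(g|M,k)-\Ent(g|M,k,\sigma)\le|T'|\log2-\Ent(\xi|M,k)=\E\,\KL(P_{\xi|M,k}\|\unif).\label{eq:a1}
\end{align}

Let $\nu$ be the product law on $\{0,\pm1\}^{T'}$ under which each entry is nonzero with probability $n/|T'|$ and has a fair sign. Order $T'$ arbitrarily. If $U$ has any law $Q$, and $\xi$ is drawn from $U$ as in step 3, then
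\begin{align}
\KL(P_\xi\|\unif)&\le\sum_{z\in T'}\E\,\KL(P_{\xi_z|U_{<z}}\|\unif)\le\eta^2\sum_z\E\big[\E[U_z|U_{<z}]^2\big]\nonumber\\
&\le2\eta^2\sum_z\E\,\KL(Q_{U_z|U_{<z}}\|\nu_z)=2\eta^2\,\KL(Q\|\nu).\label{eq:a2}
\end{align}
The first step uses that $\xi_{<z}$ is independent of $\xi_z$ given $U_{<z}$. We apply \eqref{eq:a2} with $Q=P_{U|M,k}$.

The law $\nu_n$ is $\nu$ conditioned on having exactly $n$ nonzero entries. This event has probability at least $1/(|T'|+1)\ge N^{-5}$, because $n$ is the mode of the binomial count. Moreover, for each fixed $w_{1:n}$, step 2 maps a uniform $t_{1:n}$ to $U\sim\nu_n$. By conditioning on $w_{1:n}$ and data processing,
\begin{align}
\E\,\KL(P_{U|M,k}\|\nu)&\le5\log N+\E\,\KL(P_{U|M,w_{1:n},k}\|\nu_n)\nonumber\\
&\le5\log N+\E\,\KL(P_{t_{1:n}|M,w_{1:n},k}\|\unif)\le5\log N+\sum_i\sK(W_i),\label{eq:a3}
\end{align}
where $W_i=(M,w_{1:n},x_{<i})$. The last step is the chain rule, together with the independence of $t_{<i}$ and $t_i$ given $(W_i,k)$.

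Under the modified law, $k$ is independent of $(x_{1:n},w_{1:n})$, so Lemma \ref{lem:ext} applies to each pair $(x_i,W_i)$. Also $\sum_iI(x_i;W_i)=I(x_{1:n};M|w_{1:n})\le s$. Combining \eqref{eq:a1}, \eqref{eq:a2} and \eqref{eq:a3} gives \eqref{eq:key}.\qed

\subsection{Proof of Proposition \ref{prop:up}}

\paragraph{Records.} Let $\delta\in[\eps,1]$. By Assumption \ref{ass}, there is a codec $\Phi$ with at most $C\delta^{-d}\log^C(1/\eps)$ bits such that $\|f(x)-f(\Phi(x))\|\le\delta/2$ for all $f\in\Lip$. A \emph{record at resolution $\delta$} consists of the index of $\Phi(x)$ and a rounded label $\hat y\in[-1,1]$, which takes $O(\log(2/\delta))$ more bits. Different records use independent seeds.

The learner draws $\hat x$ from the conditional law of $x$ given $(\Phi,\Phi(x))$. Then $(\hat x,\Phi)$ has the same law as $(x,\Phi)$, and $\Phi(\hat x)=\Phi(x)$. Consequently
\begin{align}
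\hat x\sim\mu,\qquad\|f(\hat x)-f(x)\|\le\delta\ \ \text{for all }f\in\Lip,\qquad|\hat y-y|\le\delta.\label{eq:rec}
\end{align}
Further, $\hat x$ is independent of $y$ given $x$.

\paragraph{Setting (L): the encoder.} Let $\delta_k=2^{-k}\eps^{\theta/2}$ for $0\le k\le K$, where $K$ is such that $\delta_K\in[\eps,2\eps)$. For a large constant $C_3$, put
\begin{align*}
n_k=\Big\lceil C_3\,m\log^5(1/\eps)\,\max\big\{\delta_k^{2-p}\eps^{-2},\ \eps^{-p}\big\}\Big\rceil.
\end{align*}
This sequence is nonincreasing if $p\le2$ and constant if $p>2$. For each $k$, store records of the first $n_k$ samples at resolution $\delta_k$. Up to logarithmic factors, \eqref{eq:var} shows that $n_0$ is $m\eps^{-1/\alpha(p)}$. Likewise each sample takes at most $\eps^{-d}$ bits, and the total is at most
\begin{align*}
m\max_k\max\big\{\delta_k^{2-p-d}\eps^{-2},\ \eps^{-p}\delta_k^{-d}\big\}\le m\eps^{-1/\alpha(p+d)}.
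\end{align*}

\paragraph{Setting (L): the learner.} Let $\cF_j\subseteq\cF$ be a $\delta_j$-net with $\log|\cF_j|\le m\delta_j^{-p}$. For $h\in\cF_K$, set $h_K=h$ and let $h_{j-1}$ be a nearest point to $h_j$ in $\cF_{j-1}$, with ties broken by a fixed rule. Write $(\hat x^k,\hat y^k)$ for the reconstruction of a sample at resolution $\delta_k$. Define
\begin{align*}
\ell_{j,k}(h)=\ell\big(\hat y^k,h_j(\hat x^k)\big),\qquad\Delta_{j,k}=\ell_{j,k}-\ell_{j-1,k}-\ell_{j,k-1}+\ell_{j-1,k-1},
\end{align*}
where terms with an index $-1$ are zero. Then $\sum_{0\le j,k\le K}\Delta_{j,k}=\ell_{K,K}$, and $|\E\ell_{K,K}(h)-R(h)|\le4\eps$ by \eqref{eq:rec}. The variable $\Delta_{j,k}(h)$ depends on $h$ only through $h_j$, and the learner has $n_k$ independent copies of it.

For $(j,k)\ne(0,0)$ we have $\|\Delta_{j,k}(h)\|\le C\delta_{j\vee k}$. Indeed, if $j\ge k$, group the terms with equal second index, and use $\|h_j-h_{j-1}\|\le\delta_{j-1}$ and the fact that the reconstructions have law $\mu$. If $k>j$, group the terms with equal first index and use \eqref{eq:rec}.

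We use the median-of-means estimator \cite{lm}. For $t\ge1$ and $n\ge Ct$ independent copies of a variable $X$, it estimates $\E X$ within $C\|X\|\sqrt{t/n}$, with probability at least $1-e^{-t}$. Put $t_j=m\delta_j^{-p}+\log(2(K+1)^2/\eps)$. Since $\eps\le\delta_{j\vee k}\le\delta_k$, we have
\begin{align*}
\delta_{j\vee k}^2\,\delta_j^{-p}\le\delta_{j\vee k}^{2-p}\le\max\{\delta_k^{2-p},\eps^{2-p}\}.
\end{align*}
Hence, for all $j,k$,
\begin{align}
\delta_{j\vee k}^2\,\frac{t_j}{n_k}\le\frac{C\eps^2}{C_3\log^4(1/\eps)}.\label{eq:budget}
\end{align}
In particular $n_k\ge Ct_j$ if $C_3$ is large.

For $(j,k)\ne(0,0)$, estimate $\E\Delta_{j,k}(h)$ by median-of-means with $t=t_j$. Take a union bound over $(j,k,h_j)$, and use \eqref{eq:budget} and $K\le\log_2(1/\eps)$. With probability at least $1-\eps$, the errors sum to at most $\eps$ for every $h\in\cF_K$. Let $\hat R(h)$ be the sum of these estimates and the empirical mean of $\ell_{0,0}(h)$ over the $n_0$ samples. The learner minimizes $\hat R$ over $\cF_K$.

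It remains to control the empirical mean. Choose $h^\circ\in\cF_K$ within $2\eps$ of $h_*$, so that $\cE(h^\circ)\le2\eps$. Put $G_h=\ell_{0,0}(h)-\ell_{0,0}(h^\circ)$. Then $|G_h|\le2$, and $G_h$ depends on $h$ only through $h_0$. Since $\|h-h_0\|\le2\delta_0$, Eq.~\eqref{eq:rec} gives $\|\ell_{0,0}(h)-\ell(y,h(x))\|\le4\delta_0$. Using \eqref{eq:bern} and $\delta_0^2=\eps^\theta$, we obtain
\begin{align*}
\E G_h^2\le C\big(\delta_0^2+\cE(h)^\theta\big)\le C\delta_0^2\big(1+\cE(h)/\eps\big).
\end{align*}
Apply Bernstein's inequality with a union bound over $\cF_0$. With probability at least $1-\eps$, the empirical mean of every $G_h$ differs from $\E G_h$ by at most
\begin{align*}
C\sqrt{\E G_h^2\cdot t_0/n_0}+Ct_0/n_0\le\eps+\cE(h)/2.
\end{align*}
Here we used \eqref{eq:budget} with $j=k=0$, the inequality $\delta_0^2\ge\eps$, and a large $C_3$.

On the two events together, $\hat R(h)-\hat R(h^\circ)\ge\cE(h)/2-13\eps$ for all $h\in\cF_K$. So $\cE(\hat h)\le26\eps$. Since $\cE\le2$ always, $\E\,\cE(\hat h)\le30\eps$.

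\paragraph{Setting (Q).} Put $\delta=\sqrt\eps$ and $t=m\delta^{-p}+\log(2/\eps)$. Store $\lceil t/\eps\rceil$ samples at resolution $\delta$. This meets the three stated budgets. The learner minimizes the empirical square loss on the reconstructions over a $\delta$-net of $\cF$.

For $h$ in the net, let $u=h(\hat x)-h_*(\hat x)$, so that $\|u\|^2=\cE(h)$. Let $b=\hat y-y+h_*(x)-h_*(\hat x)$, so that $\|b\|\le2\delta$. Then
\begin{align*}
G_h:=(\hat y-h(\hat x))^2-(\hat y-h_*(\hat x))^2=u^2-2u\,(y-h_*(x))-2ub.
\end{align*}
The middle term has mean zero, because $\hat x$ is independent of $y$ given $x$. Hence $|\E G_h-\cE(h)|\le4\delta\sqrt{\cE(h)}$. Also $|G_h|\le4|u|\le8$.

By Bernstein's inequality and a union bound, with probability at least $1-\eps$ the empirical mean of every $G_h$ is within $C(\sqrt{\eps\,\cE(h)}+\eps)$ of $\cE(h)$. The net contains a point with $\cE\le\eps$, so on this event $\cE(\hat h)\le C\eps$. Since $\cE\le4$ always, the claim follows.\qed

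\subsection{Proof of Theorems \ref{thm:unif} and \ref{thm:main}}

For the upper bounds, let $\eps$ be the claimed rate multiplied by $C(\log z)^C$, with $C$ large. If $\eps\ge1/2$, any fixed member of $\cF$ will do. Otherwise $\log(1/\eps)\le\log n$, because $\alpha(p)\le1$. The encoder of Proposition \ref{prop:up} then fits the budgets $(n,L)$ or $(n,s)$.

For the lower bounds, take $N=\lceil z^C\rceil$ with $C$ large, and let $\Lambda'=\Lambda^{\max(1,1/d)}$. If $(\eta_*,\delta_*)$ is feasible, then so is $(\eta,\delta)=(\eta_*,\delta_*)/\Lambda'$, because $\theta\le1$. We apply Proposition \ref{prop:low} to three such pairs. In each, $1/\delta_*$ is at most a fixed power of $z$, so the conditions involving $N$ hold.
\begin{enumerate}
\item Let $\eps=(m/n)^{\alpha(p)}$, let $\delta_*$ attain the maximum in \eqref{eq:var}, and let $\eta_*=\eps/\delta_*$. Then $\eta_*^2n=m\delta_*^{-p}$, so case $(a)$ applies to $(\eta,\delta)$.
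\item Let $\eps=(m/s)^{\alpha(p+d)}$, and make the same choice with $p+d$ in place of $p$. Then $\eta_*^2s=m\delta_*^{-p-d}$, so case $(b)$ applies.
\item Let $\eps=L^{-\beta}$ and $\delta_*=L^{-1/d}$. Take $\eta_*=1$ in (L) and $\eta_*=\delta_*$ in (Q). Then $\eta_*\delta_*=\eps$ and $L=(\delta\Lambda')^{-d}\le\delta^{-d}/\Lambda$, so case $(c)$ applies.
\end{enumerate}
In each case the minimax error is at least $\eps/(\Lambda\Lambda'^2)$. The first and third bounds prove Theorem \ref{thm:unif}. The first and second prove Theorem \ref{thm:main}.\qed

\subsection{Proof of Proposition \ref{prop:gauss}}

For the upper bound, round each of the first $J$ coordinates to the nearest point of a grid of mesh $J^{-\kappa}$ in $[-J,J]$. This takes $O(J\log J)$ bits and has total mean square error $O(J^{1-2\kappa})=O(J^{-\kappa})$. Replace the other coordinates by those of an independent copy $x'$ of $x$, which is part of the seed. For $f\in\Lip$, the Gaussian Poincar\'e inequality gives
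\begin{align*}
\E\big(f(x)-f(x_{\le J},x'_{>J})\big)^2=2\,\E\,{\rm Var}\big(f(x)\,|\,x_{\le J}\big)\le2\sup_{j>J}\lambda_j=O(J^{-\kappa}).
\end{align*}
Thus $D_2(L)\le C(L/\log L)^{-\kappa/2}$.

For the lower bound, let $\Phi$ be an $L$-bit codec and put $\hat x=\Phi(x)$. The coordinates of $x$ are independent, so
\begin{align*}
\sum_jI(x_j;\hat x)\le I(x;\hat x\,|\,\Phi)\le L\log2.
\end{align*}
Hence some $j\in(100L,200L]$ has $I(x_j;\hat x_j)\le0.007$. By Pinsker's inequality, the law of $(x_j,\hat x_j)$ is within total variation $0.06$ of the product of its marginals. Under the product law, the event $|x_j-\hat x_j|\le\sqrt{\lambda_j}/2$ has probability at most $(2\pi)^{-1/2}<0.4$. For large $L$ we also have $\lambda_j\le1$ and $\P(|x_j|>1/2)\le0.04$.

Let $f\in\Lip$ be the $j$-th coordinate clipped to $[-1,1]$. Then $|f(x)-f(\hat x)|\ge\sqrt{\lambda_j}/2$ with probability at least $1/2$. Therefore $D_1(L)\ge L^{-\kappa/2}/C$.\qed

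\end{document}
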